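# Optimality of multilevel methods from local two-level stability, for arbitrary local energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that local two-level stability implies multilevel optimality for any symmetric positive definite problem whose energy is a sum or integral of nonnegative local contributions. Each space of a nested hierarchy is assumed to have bounded local dimension, to be the range of a locally energy-stable projection, and to give a locally stable two-level Schwarz splitting of the finest space. Then the V-cycle, with smoothing on overlapping patches of sufficiently large fixed size, contracts uniformly in the number of levels. If the projections are nested, their slices also decompose the energy norm stably. The theorems use no ellipticity, $L_2$-norm, inverse inequality or mesh regularity.

As a consequence, a local stabilization of the hierarchical basis is optimal if and only if its projections are $H^1$-stable. We also obtain uniform local multigrid for $H(\mathrm{curl})$ and $H(\mathrm{div})$ with bounded, uniformly positive, measurable coefficients, on shape regular meshes that carry local bounded commuting projections. Finally, we determine the critical tolerance of the wavelet modified hierarchical basis under red-green refinement: $1/\sqrt3$ in two dimensions and $\sqrt{3/23}$ in three.

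## 1. Introduction

This article concerns the passage from two-level to multilevel estimates. Our starting point is the work of Aksoylu and Holst [1] on the problem

$$-\nabla\cdot(p\nabla u)+qu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{1.1}$$

where $p,q\in L_\infty$, $p$ is symmetric and uniformly positive definite, and $q\ge0$. For linear finite element spaces $S_0\subset\dots\subset S_J$ on locally refined meshes, they prove

$$\sum_{j=0}^J4^j\|(\tilde Q_j-\tilde Q_{j-1})u\|_{L_2}^2\simeq\|u\|_{H^1}^2,\qquad u\in S_J,\quad \tilde Q_{-1}=0.\tag{1.2}$$

Here $\tilde Q_j$ is either the $L_2$-projection or the projection of the wavelet modified hierarchical basis (WHB) of Vassilevski and Wang [24], computed to a sufficiently small tolerance. They ask which projections satisfy (1.2), and record that $H^1$-stability is necessary [1, Theorem 9.1]. Sufficiency and the size of the tolerance are not settled there, and the multiplicative method is deferred to additional assumptions.

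Behind this lies a general difficulty. Stability of one projection is a statement about the two spaces $S_j$ and $S_J$. Summing such statements loses powers of $J$, as in the regularity-free theory [8], in smoothed aggregation [23], and for degenerate coefficients [9]. See [28] for the situation in algebraic multigrid.

The classical level-independent results rest on further analytic structure. They use Besov spaces or related smoothness scales [6, 12, 18], direct and inverse estimates [11], or strengthened Cauchy–Schwarz inequalities for coefficients with some smoothness [7]. The spaces $H(\mathrm{curl})$ and $H(\mathrm{div})$ have separate theories [2, 15]. Abstractly, even an optimal additive method yields the multiplicative bound only with a logarithmic loss [13].

We show that locality and a dimension count replace all of this structure. There are two main results and one supplementary result.

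- Theorem 2.5 derives uniform V-cycle convergence from local two-level hypotheses that involve only the energy. It applies to problems with large near-kernels, where the $L_2$ weak approximation property fails.
- Theorem 2.6 shows that nested projections satisfying the same hypotheses give a stable decomposition. For local projections, this answers the question of [1].
- Theorem 7.1 gives the critical WHB tolerance. In particular, two Chebyshev–Jacobi steps suffice in three dimensions, and one lumped mass step suffices in two.

The proofs of the main results use a self-adjoint operator that increases with the level and has boundedly many eigenvalues on each cube. The idea of combining a monotone resolvent with a dimension bound comes from the matrix Carleson embedding theorem of Culiuc and Treil [10], who credit it to Nazarov. We also use random grids, as in [17], and the algebra of two projections [14]. The closest antecedent of Theorem 2.6 known to us is the theorem of Treil and Volberg [22] on the Haar system with matrix $A_2$ weights.

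***Outline of the paper.*** In §2 we state the assumptions and the main theorems. The local analysis is in §3, the global decomposition in §4, and the optimality proofs in §5. Locally refined meshes are treated in §6 and the WHB tolerance in §7. We conclude in §8.

## 2. Preliminaries and the main theorems

Let $\mu$ be a Borel measure of bounded support in $\mathbb R^d$. Let $V$ be a finite-dimensional real space and $G:V\to L_2(\mu;\mathbb R^n)$ an injective linear map. A *local energy* is a form

$$a(u,v)=\int Gu\cdot Gv\,d\mu .$$

For (1.1), take $Gu=(p^{1/2}\nabla u,q^{1/2}u)$. Any positive definite matrix assembled from semidefinite element matrices also fits, with one atom of $\mu$ for each element.

We identify $u$ with $Gu$. Thus $a(\cdot,\cdot)$ and $|\cdot|$ denote the inner product and norm of $L_2(\mu;\mathbb R^n)$, and $|u|_\omega=|1_\omega u|$. Put $V(\omega)=\{u\in V:|u|_{\mathbb R^d\setminus\omega}=0\}$. The energy projection onto a subspace $X$ is $P_X$.

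Cubes are half-open and parallel to the axes. The dyadic cubes of side $2^{-j}$ form the set $\mathcal K_j$, and $sK$ is the concentric dilation of $K$ by $s$. Let $S_0\subset\dots\subset S_J=V$. We assume the following for all $j$ and $K\in\mathcal K_j$, with fixed $r,\Lambda,M\ge1$.

**Assumption 2.1 (Local dimension).** The space $\{1_Kv:v\in S_j\}$ has dimension at most $r$.

**Assumption 2.2 (Local projection).** There is a linear projection $\Pi_j$ of $V$ onto $S_j$ with $|\Pi_ju|_K\le M|u|_{\Lambda K}$.

**Assumption 2.3 (Two-level splitting).** For each $u\in V$ there are $w_K\in V(\Lambda K)$ with

$$u-\sum_{K\in\mathcal K_j}w_K\in S_j,\qquad |w_K|\le M|u|_{\Lambda K}.$$

A.2.3 is the local form of the usual hypothesis for two-level overlapping Schwarz methods [21].

To define the V-cycle, list correction spaces $X_0=S_0,X_1,\dots,X_N$ in order of nondecreasing level, with only $X_0$ on level zero. Put

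$$T=(I-P_{X_N})\cdots(I-P_{X_0}).\tag{2.1}$$

The symmetric V-cycle has error operator $TT^*$. Fix an integer $t\ge9\Lambda$.

**Assumption 2.4 (Smoother).** Each correction space of level $j\ge1$ is attached to a cube $K\in\mathcal K_j$ and lies in $S_j\cap V(tK)$. At most $t$ spaces are attached to each cube. For $j\ge1$, every $y\in S_j\cap V(9\Lambda K)$ is a sum of at most $t$ terms. Each term lies in $V(tK)$, has norm at most $t|y|$, and belongs to a correction space of level between $j-t$ and $j$.

This holds automatically for the *patch smoother*, whose spaces are $S_j\cap V(9\Lambda K)$. By A.2.1, these spaces have bounded dimension. Through §5, constants depend only on $d,r,\Lambda,M,t$.

**Theorem 2.5.** *Under A.2.1–A.2.4, there is a constant $C$, independent of $J$, such that*

$$|Tu|^2\le(1-1/C)\,|u|^2,\qquad u\in V.$$

**Theorem 2.6.** *Assume A.2.1–A.2.3 and $\Pi_j\Pi_{j+1}=\Pi_j$. With $\Pi_{-1}=0$,*

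$$|u|^2\simeq\sum_{j=0}^J|(\Pi_j-\Pi_{j-1})u|^2,\qquad u\in V.$$

*Moreover, the iteration (2.1) over the slices $Z_j=(\Pi_j-\Pi_{j-1})V$ contracts uniformly in $J$.*

**Remark 2.7.** Theorem 2.6 is false without A.2.1. Take $\mu=\delta_0$ and let $\Pi_j$ be the partial sums of a conditional basis of Hilbert space [4], truncated after $J+1$ vectors. All the other hypotheses then hold uniformly.

Under the hypotheses of Theorem 2.5, the corresponding additive method need not be optimal. For piecewise constants with the $L_2$ energy, its largest eigenvalue grows like $J$.

Let $\omega$ be a cube of side $s2^{-j}$, and $\omega^+$ the concentric cube of side $(s+2\Lambda)2^{-j}$. A.2.2 and bounded overlap give

$$|\Pi_ju|_\omega\lesssim|u|_{\omega^+},\qquad |\Pi_ju|\lesssim|u|,\qquad \Pi_jV(\omega)\subset V(\omega^+).\tag{2.2}$$

**Lemma 2.8.** *For $u\in V$ we have $u-\Pi_ju=\sum_{K\in\mathcal K_j}x_K$, where*

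$$x_K\in\ker\Pi_j\cap V(3\Lambda K),\qquad |x_K|\lesssim\min_{v\in S_j}|u-v|_{3\Lambda K}.$$

*Proof.* Apply A.2.3 to $e=u-\Pi_ju$, and put $x_K=(I-\Pi_j)w_K$. Since $e=(I-\Pi_j)(u-v)$ for every $v\in S_j$, the claims follow from (2.2). ∎

## 3. Local analysis on shifted cubes

Fix $u\in V$ and subspaces

$$V=N_{-1}\supset N_0\supset\dots\supset N_J,\qquad \ker\Pi_j\subset N_j .$$

We will take $N_j=V$ for Theorem 2.5 and $N_j=\ker\Pi_j$ for Theorem 2.6.

Let $L=2^b$ be the least power of two with $L\ge2t$. Let $\mathcal R_j$ consist of all cubes of side $L2^{-j}$ with corners in $2^{-J}\mathbb Z^d$. Each point lies in exactly $\theta_j^{-1}=(L2^{J-j})^d$ of them.

A *field* $y$ assigns to each such cube a function $y_R\in L_2(R,\mu;\mathbb R^n)$, extended by zero. Put

$$[y]_j^2=\theta_j\sum_{R\in\mathcal R_j}|y_R|^2 .$$

For $R\in\mathcal R_j$ and $j+m\le J$, let $y_R^{(m)}$ be the sum of $y_{R'}$ over the $2^{md}$ cubes $R'\in\mathcal R_{j+m}$ that tile $R$. A given $R'$ occupies each of these positions in exactly one $R$. Hence

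$$[y^{(m)}]_j=[y]_{j+m},\qquad [1_{\frac12R}\,y^{(m)}]_j=2^{-d/2}[y^{(m)}]_j\quad(m\ge2),\tag{3.1}$$

where the first identity holds for all $m\ge0$.

Call $y$ *coherent* if $\sum_{j<J}[y-y^{(1)}]_j^2\lesssim|u|^2$. Telescoping and (3.1) then give, for every fixed $m$,

$$\sum_{j\le J-m}[y-y^{(m)}]_j^2\lesssim|u|^2.\tag{3.2}$$

For $R\in\mathcal R_j$, let $E_R$ and $F_R$ be the orthogonal projections of $L_2(R,\mu;\mathbb R^n)$ onto $1_RS_j$ and $N_{j-1}\cap V(R)$, respectively. Set

$$D_R=E_R-F_R .$$

This operator is self-adjoint, with spectrum in $[-1,1]$. Operators on $R$ act on $u$ through $1_Ru$.

**Lemma 3.1.** *For $f\in C^\infty[-1,1]$, the fields $f(D)u$, $Ef(D)u$ and $Ff(D)u$ are coherent, with constants that also depend on $f$.*

*Proof.* Fix $R\in\mathcal R_j$ with $j<J$, and omit the subscript. Let $E',F',D'$ be the direct sums of the operators on the $2^d$ children of $R$. Nestedness gives $E\le E'$ and $F'\le F$. Thus $E'-E$ and $F-F'$ are orthogonal projections, and their sum is $D'-D$.

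First let $f(x)=(s+x)^{-1}$ with $s\in[2,3]$. Put $y=(s+D)^{-1}u$ and $y'=(s+D')^{-1}u$. Expanding the right side shows that

$$a(u,y)-a(u,y')=a\big((s+D)(y-y'),y-y'\big)+a\big((D'-D)y',y'\big).$$

This is at least $|y-y'|^2+|(E'-E)y'|^2+|(F-F')y'|^2$. Consequently, for $B=I,E,F$,

$$|By-B'y'|^2\le2\big(a(u,y)-a(u,y')\big).$$

Multiply by $\theta_j$ and sum over $R$ and $j$. Each child has $2^d$ parents and $\theta_{j+1}=2^d\theta_j$, so the right side telescopes. Since $0\le a(u,y_R)\le|u|_R^2$, the total is at most $2|u|^2$.

Now let $f$ be arbitrary. By A.2.1, $E$ has rank at most $(L+1)^dr$. The space $\operatorname{ran}E+F\operatorname{ran}E$ is invariant under $E$ and $F$, and $D=-F$ on its orthogonal complement. The same applies on each child. Hence the spectra of $D$ and $D'$ together contain at most $k$ points, with $k$ depending only on $d,r,L$.

Fix distinct $s_1,\dots,s_k\in[2,3]$ and put $g(x)=\prod_i(s_i+x)$. Let $\wp$ be the polynomial of least degree interpolating $fg$ at the spectral points. Its degree is less than $k$. Divided differences are bounded by derivatives, so Newton's formula bounds its coefficients independently of the position of the points. Partial fractions give

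$$\frac{\wp(x)}{g(x)}=\sum_{i=1}^k\frac{c_i}{s_i+x},\qquad |c_i|\le C(f,k).$$

Thus $f(D)=\sum c_i(s_i+D)^{-1}$, and the same coefficients represent $f(D')$. The coefficients depend on $R$, but their bound and the $s_i$ do not. The resolvent case now proves the lemma. ∎

Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to one near zero, and supported in $(-\varepsilon,\varepsilon)$. Put $f(x)=(\chi(x)-1)/x$ and define

$$w_R=F_Rf(D_R)u,\qquad z_R=(I-E_R)\chi(D_R)u .$$

Both fields are coherent, and $w_R\in N_{j-1}\cap V(R)$. They have three further properties.

First, $(I-E)F=-(I-E)D$ gives $(I-E)(u-w_R)=z_R$. Therefore

$$\min_{v\in S_j}|u-w_R-v|_R=|z_R|.\tag{3.3}$$

Second, if $\phi\in S_j\cap N_{j-1}\cap V(R)$, then $F\phi=\phi$ and $D\phi=0$. As $f(0)=0$,

$$a(w_R,\phi)=0.\tag{3.4}$$

Third, $D^2$ commutes with $E$, and hence so does $\chi(D)$. Thus $z_R$ lies in the spectral subspace where $|D|\le\varepsilon$. Since $Ez_R=0$,

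$$|F_Rz_R|=|D_Rz_R|\le\varepsilon|z_R|.\tag{3.5}$$

**Lemma 3.2.** *For a sufficiently small $\varepsilon=\varepsilon(d,\Lambda,M)$, we have $\sum_j[z]_j^2\lesssim|u|^2$.*

*Proof.* Let $m\ge3$, $i=j+m\le J$ and $R\in\mathcal R_j$. Let $U_k$ be the cube concentric with $R$ of side $2kL2^{-i}$. Between $\frac12R$ and $R$ there are $2^{m-3}$ disjoint shells $U_{k+1}\setminus U_{k-1}$. Choose one on which the squared norm of $z_R$ is at most $2^{3-m}|z_R|^2$, and put $U=U_k$.

The space $1_RV$ is invariant under $E_R$ and $F_R$, so $z_R=1_R\hat z$ for some $\hat z\in V$. Lemma 2.8 on level $i$ gives

$$\hat z=v+\sum_Kx_K,\qquad v\in S_i,\quad x_K\in N_i\subset N_{j-1}.$$

Let $x'$ be the sum of the terms with $3\Lambda K\subset U$. Let $x''$ be the sum of those for which $3\Lambda K$ meets both $U$ and its complement. The latter cubes lie in the chosen shell, since $3\Lambda\le L$. On $U$ we have $z_R=v+x'+x''$, and bounded overlap yields

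$$|x'|\lesssim|z_R|,\qquad|x''|\lesssim2^{-m/2}|z_R|,\qquad|v|_U\lesssim|z_R|.$$

Now $F_Rx'=x'$. Also $a(z_R^{(m)},1_Uv)=0$, because $U$ is a union of tiles $R'\in\mathcal R_i$ and $E_{R'}z_{R'}=0$. Therefore

$$|z_R|_U^2=a(z_R-z_R^{(m)},1_Uv)+a(F_Rz_R,x')+a(z_R,1_Ux'').$$

By (3.5),

$$|z_R|_{\frac12R}^2\lesssim|z_R|\,|z_R-z_R^{(m)}|+(\varepsilon+2^{-m/2})|z_R|^2 .$$

Put $\eta_j=[z-z^{(m)}]_j$. By (3.1), $[z]_j\lesssim[1_{\frac12R}z]_j+\eta_j$. Summing the last display over $R$ therefore gives

$$[z]_j^2\le C\big(\eta_j^2+\eta_j[z]_j+(\varepsilon+2^{-m/2})[z]_j^2\big),$$

where $C$ depends only on $d,\Lambda,M$. Fix $m$ and $\varepsilon$ with $C(\varepsilon+2^{-m/2})\le\frac12$. Then $[z]_j\lesssim\eta_j$, and (3.2) applies. On the at most $m$ remaining levels, use $[z]_j\le|u|$. ∎

## 4. The multilevel decomposition

Let $P_{j,K}$ be the energy projection onto $S_j\cap N_{j-1}\cap V(tK)$.

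**Theorem 4.1.** *Under A.2.1–A.2.3, for each $u\in V$ there are $v_j\in S_j$ with $v_J=u$ and $u-v_j\in N_j$, and $y_{j,K}\in S_j\cap V(9\Lambda K)$ for $j\ge1$, such that*

$$v_j-v_{j-1}=\sum_{K\in\mathcal K_j}y_{j,K},\qquad |v_0|^2+\sum_{j,K}|y_{j,K}|^2\lesssim|u|^2,\tag{4.1}$$

$$\sum_{j,K}|P_{j,K}(u-v_j)|^2\lesssim|u|^2.\tag{4.2}$$

*Proof.* For $\xi\in2^{-J}\mathbb Z^d\cap[0,L)^d$, let $\mathcal G_j$ consist of the cubes of $\mathcal R_j$ with corners in $\xi+L2^{-j}\mathbb Z^d$. These are nested tilings. Let $\mathcal G_j^*$ consist of the cubes of $\mathcal R_j$ with corners in $\xi+L2^{-j-1}\mathbb Z^d$.

For any field $y$, the mean over $\xi$ of $\sum_{\mathcal G_j}|y_R|^2$ is $[y]_j^2$. For $\mathcal G_j^*$ the mean is $2^d[y]_j^2$. Put $e_R=|z_R|+|w_R-w_R^{(b)}|$. By Lemma 3.2 and (3.2), we can choose $\xi$ so that

$$\sum_{j\le J-b}\ \sum_{R\in\mathcal G_j^*}e_R^2+\sum_{j<J}\ \sum_{R\in\mathcal G_j}|w_R-w_R^{(1)}|^2\lesssim|u|^2.\tag{4.3}$$

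Define

$$W_j=\sum_{R\in\mathcal G_{j+b}}w_R\quad(j\le J-b),\qquad W_j=0\quad(j>J-b),$$

and set $v_j=\Pi_j(u-W_j)$. Then $W_j\in N_j$ and $v_J=u$. Since $|w_R|\lesssim|u|_R$, we also have $|v_0|\lesssim|u|$. Lemma 2.8, applied to $u-W_j$, gives

$$u-v_j=W_j+\sum_{K\in\mathcal K_j}x_{j,K}\in N_j.\tag{4.4}$$

Let $j\le J-b$. Since $L\ge2t$, each $tK$ lies in some $R(K)\in\mathcal G_j^*$, and each $R$ serves at most $L^d$ cubes $K$. On $R=R(K)$ we have $W_j=w_R^{(b)}$. Thus (3.3) and Lemma 2.8 give $|x_{j,K}|\lesssim e_{R(K)}$. On the at most $b$ other levels, $|x_{j,K}|\lesssim|u|_{3\Lambda K}$. Hence

$$\sum_{j,K}|x_{j,K}|^2\lesssim|u|^2.\tag{4.5}$$

By (3.4), $|P_{j,K}W_j|\le e_{R(K)}$ for $j\le J-b$. Together with (4.3)–(4.5) and bounded overlap, this proves (4.2).

Finally, (4.4) gives

$$v_j-v_{j-1}=\sum_Kx_{j-1,K}-\sum_Kx_{j,K}+(W_{j-1}-W_j).$$

For $j\le J-b$, the last term is the sum of $w_R-w_R^{(1)}\in V(R)$ over $R\in\mathcal G_{j-1+b}$. For $j=J-b+1$ it is the sum of $w_R$ over $\mathcal G_J$, and afterwards it is zero.

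All these pieces are supported in cubes of side at most $6\Lambda2^{-j}$. Their squared norms, summed over all levels, are $\lesssim|u|^2$. Apply $\Pi_j$ to each piece, which leaves the sum unchanged. By (2.2), the image lies in $V(9\Lambda K)$, where $K\in\mathcal K_j$ contains the center of the supporting cube. Each $K$ receives boundedly many pieces, and collecting them proves (4.1). ∎

## 5. Establishing optimality

We need one half of the Xu–Zikatanov identity [27]. If $u=\sum u_i$ with $u_i\in X_i$, then

$$|u|^4\le\big(|u|^2-|Tu|^2\big)\sum_i\Big|P_{X_i}\sum_{k\ge i}u_k\Big|^2.\tag{5.1}$$

Indeed, let $\rho_i\in X_i$ be the successive corrections subtracted from $u$ in (2.1). Then $\sum|\rho_i|^2=|u|^2-|Tu|^2$, and $u-\sum_{i\le k}\rho_i$ is orthogonal to $X_k$. So $|u|^2=\sum_ia(\rho_i,\sum_{k\ge i}u_k)$, and Cauchy–Schwarz gives (5.1).

*Proof of Theorem 2.5.* Use Theorem 4.1 with $N_j=V$. Assign $v_0$ to $X_0$ and distribute each $y_{j,K}$ according to A.2.4. The term $i=0$ of the sum in (5.1) is at most $|u|^2$.

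Let $X_i$ have level $l\ge1$ and be attached to $K_i$. The tail $\sum_{k\ge i}u_k$ differs from $u-v_l$ only by a signed sum of pieces of those $y_{j,K}$ with $l\le j\le l+t$. Therefore

$$\Big|P_{X_i}\sum_{k\ge i}u_k\Big|\lesssim|P_{l,K_i}(u-v_l)|+\sum_{l\le j\le l+t}\ \sum_{K:\,tK\cap tK_i\ne\emptyset}|y_{j,K}|.$$

The double sum has boundedly many terms, and each $(j,K)$ occurs for boundedly many $i$. By (4.1) and (4.2), the sum in (5.1) is at most $C|u|^2$. ∎

*Proof of Theorem 2.6.* The spaces $N_j=\ker\Pi_j$ decrease, so Theorem 4.1 applies. Since $u-v_j\in N_j$, we have $v_j=\Pi_ju$. Put $u_j=(\Pi_j-\Pi_{j-1})u$. Then (4.1) gives $\sum|u_j|^2\lesssim|u|^2$.

Let $j\ge1$ and $\psi\in Z_j=S_j\cap N_{j-1}$. Split $\psi$ by Lemma 2.8 on level $j-1$ and apply $\Pi_j$, which preserves $N_{j-1}$. Collecting pieces as in §4, we obtain

$$\psi=\sum_{K\in\mathcal K_j}\psi_K,\qquad\psi_K\in Z_j\cap V(9\Lambda K),\qquad\sum_K|\psi_K|^2\lesssim|\psi|^2.$$

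Testing $u-v_j$ against $\psi$ shows that $|P_{Z_j}(u-v_j)|^2\lesssim\sum_K|P_{j,K}(u-v_j)|^2$. With (4.2) and $|v_0|\lesssim|u|$, it follows that

$$\sum_{j=0}^J|P_{Z_j}(u-v_j)|^2\lesssim|u|^2.\tag{5.2}$$

Consequently

$$|u|^2=\sum_j|u_j|^2+2\sum_ja(u_j,u-v_j)\lesssim\Big(\sum_j|u_j|^2\Big)^{1/2}|u|,$$

which is the remaining inequality. Since $\sum_{k\ge j}u_k=u_j+(u-v_j)$, uniform contraction follows from (5.1) and (5.2). ∎

## 6. Locally refined meshes

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz polyhedron. Let $\mathcal T_0,\dots,\mathcal T_J$ be nested, conforming, shape regular simplicial meshes with

$$\operatorname{diam}\tau\gtrsim2^{-j}\quad(\tau\in\mathcal T_j),\qquad\operatorname{diam}\tau\lesssim2^{-j}\quad(\tau\in\mathcal T_j\setminus\mathcal T_J).\tag{6.1}$$

This includes the red-green hierarchies of [1, 5, 12]. Constants may now depend on $\Omega$, the mesh constants and the coefficient bounds. We write $\|\cdot\|$ for the $L_2$-norm.

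We use two standard consequences of shape regularity. Each $K\in\mathcal K_j$ meets boundedly many elements of $\mathcal T_j$, so A.2.1 holds for elements of fixed degree. Also, in any one mesh, an element within distance $O(2^{-j})$ of an element of size $O(2^{-j})$ has size $O(2^{-j})$.

### 6.1. $H^1$-stability characterizes optimality

Consider linear elements for (1.1), extended by zero outside $\Omega$. For a cube $\omega$, the space $V(\omega)$ consists of the functions vanishing outside $\omega$.

Call projections $\tilde Q_j:S_J\to S_j$ *local* if, for some fixed $s$, the function $u-\tilde Q_ju$ vanishes

- on every element of $\mathcal T_J$ of diameter greater than $s2^{-j}$, and
- on every $K\in\mathcal K_j$ such that $u$ is constant on $sK$.

With nodal interpolation $I_j$ and linear maps $Q_j^a:L_2\to S_j$, the WHB projections are

$$\tilde Q_j=\pi_j\cdots\pi_{J-1},\qquad\pi_j=I_j+Q_j^a(I-I_j):S_{j+1}\to S_j.\tag{6.2}$$

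They are nested. They are local if $Q_j^a$ enlarges supports by a bounded number of element layers. Indeed, $(I-I_k)v$ lives on refined elements, so step $k$ acts over a distance $O(2^{-k})$.

**Corollary 6.1.** *On meshes satisfying (6.1), the following hold.*

(a) *Local projections with $\tilde Q_j\tilde Q_{j+1}=\tilde Q_j$ satisfy (1.2) uniformly if and only if they are uniformly $H^1$-stable. In that case, successive exact correction on their slices converges uniformly for (1.1).*

(b) *The V-cycle with point Gauss–Seidel smoothing on the new and changed nodal functions converges uniformly for (1.1).*

*Proof.* Let $\Pi_j$ be the Scott–Zhang projection [19] and $e=u-\Pi_ju$. By (6.1), $e$ is supported on elements of $\mathcal T_j$ of size $\simeq2^{-j}$. There $\|\nabla e\|+2^j\|e\|$ is locally bounded by $\|\nabla u\|$, which gives A.2.2. For A.2.3, take $w_K=I_J(\chi_Ke)$, where $\{\chi_K\}$ is a partition of unity subordinate to $\{2K\}$ with $|\nabla\chi_K|\lesssim2^j$.

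(a) Necessity is [1, Theorem 9.1]. For sufficiency we check A.2.2 for $\tilde Q_j$. Only cubes $K$ that meet an element of $\mathcal T_J$ of size at most $s2^{-j}$ need attention.

Choose a cutoff $\chi$ at scale $2^{-j}$ that equals one on the elements meeting $sK$. Let $c=0$ if the elements meeting its support reach $\partial\Omega$. Otherwise let $c$ be the mean of $u$ over a cube of side $\simeq2^{-j}$ containing them. By the Friedrichs or Poincaré inequality, $u'=I_J(\chi(u-c))\in V$ satisfies $|u'|\lesssim|u|_{\Lambda K}$ for a suitable $\Lambda$. Since $u-u'$ is constant on $sK$,

$$|u-\tilde Q_ju|_K=|u'-\tilde Q_ju'|_K\lesssim|u'|\lesssim|u|_{\Lambda K}.$$

Theorem 2.6 now applies to $\tilde Q_j$. On its slices, $|\psi|\simeq2^j\|\psi\|$. One direction is the inverse inequality, and the other follows from Lemma 2.8 and the Friedrichs inequality. This proves (1.2).

(b) A function $y\in S_j\cap V(9\Lambda K)$ has boundedly many nodal terms. Each is supported in $9\Lambda K$ and has energy norm $\lesssim2^j\|y\|\lesssim|y|$. By (6.1), its nodal function first appeared on a level $l\ge j-C$. A nodal function first appearing on level $l$ has support of size $O(2^{-l})$. So A.2.4 holds, and Theorem 2.5 applies. ∎

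### 6.2. The de Rham complex

Let $S_j$ be the Whitney $k$-forms on $\mathcal T_j$, without essential boundary conditions, and let

$$a(u,v)=\int_\Omega p\,\mathrm du\cdot\mathrm dv+\kappa\,q\,u\cdot v,\qquad\kappa>0.$$

Here $p$ and $q$ are symmetric, measurable, bounded and uniformly positive definite. For $d=3$ and $k=1,2$, these are the edge and face element problems.

We assume that each mesh carries projections $\Pi_j$ onto the Whitney forms of every degree that commute with $\mathrm d$ and are locally $L_2$-bounded. That is, $\|\Pi_ju\|_\tau\lesssim\|u\|_{\omega_\tau}$, where $\omega_\tau$ consists of a fixed number of element layers around $\tau$. Arnold and Guzmán [3] construct such projections on shape regular meshes with contractible extended stars.

**Corollary 6.2.** *Under these assumptions and (6.1), for a sufficiently large fixed $\Lambda$, the V-cycle with the patch smoother contracts uniformly in $J$ and $\kappa>0$.*

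*Proof.* As before, $e=u-\Pi_ju$ lives on elements of size $\simeq h=2^{-j}$. Commutation and local boundedness give A.2.2.

To prove A.2.3, we first split a closed $l$-form $\zeta$, $l\ge1$, supported on such elements. We claim that

$$\zeta=\text{Whitney form}+\sum_\sigma\mathrm db_\sigma,\qquad\|\mathrm db_\sigma\|+h^{-1}\|b_\sigma\|\lesssim\|\zeta\|_{\omega_\sigma}.\tag{6.3}$$

Here $\sigma$ runs over the subsimplices of $\mathcal T_j$, the form $b_\sigma$ is supported in the star of $\sigma$, and $\omega_\sigma$ is the union of the stars of its vertices.

This is Weil's construction [26]. The stars are piecewise linear balls of finitely many combinatorial types. So a closed form of positive degree on a star of size $h$ has a potential whose norm is at most $Ch$ times its own. With $\delta$ the simplicial coboundary, choose potentials of least norm on the stars of $m$-simplices such that

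$$\mathrm dc^0=\zeta,\qquad\mathrm dc^m=\delta c^{m-1}\quad(1\le m<l).$$

Then $\|c^m_\sigma\|+h\|\mathrm dc^m_\sigma\|\lesssim h^{m+1}\|\zeta\|_{\omega_\sigma}$, and the components of $\delta c^{l-1}$ are constants.

Let $\phi_\sigma$ be the Whitney basis forms, which have size $O(h^{-m})$ for $m$-simplices. Put $A_0=\zeta$ and $A_m=\sum_\sigma\phi_\sigma\wedge(\delta c^{m-1})_\sigma$. The Leibniz rule gives

$$\mathrm d\sum_\sigma\phi_\sigma\wedge c_\sigma^m=A_{m+1}+(-1)^mA_m.$$

As $A_l$ is a Whitney form, (6.3) follows with $b_\sigma=\pm\phi_\sigma\wedge c_\sigma^m$.

If $\kappa\ge h^{-2}$, split $e$ by multiplying it by the hat functions of $\mathcal T_j$. These pieces are locally bounded in energy.

If $\kappa<h^{-2}$, apply (6.3) to $\mathrm de$ and put $b'_\sigma=(I-\Pi_j)b_\sigma$. The energy norm of $b'_\sigma$ is locally bounded by $\|\mathrm de\|$. Since $\Pi_j\mathrm de=0$, the form $e'=e-\sum b'_\sigma$ is closed. For $k=0$ it is constant and lies in $S_j$. For $k\ge1$, apply (6.3) to $e'$. The new pieces are closed, so their energy norms are locally bounded by $\kappa^{1/2}\|e'\|$, and hence by the energy norm of $u$.

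In both cases, apply $\Pi_J$ to the pieces and group them by cubes. This proves A.2.3 uniformly in $\kappa$, and Theorem 2.5 applies. ∎

## 7. The sharp tolerance for the WHB preconditioner

We return to linear elements, with 2D red-green refinement or the 3D red-green refinement of [5]. A green child has at least the fraction $2^{1-d}$ of its parent's volume.

Let $Q_j$ be the $L_2$-projection. We use the following bounds from [1, 12], valid for $u\in S_J$ and $v_j\in S_j$:

$$\sum_j4^j\|(Q_j-Q_{j-1})u\|^2\lesssim\|u\|_{H^1}^2,\qquad\Big\|\sum_jv_j\Big\|_{H^1}^2\lesssim\sum_j4^j\|v_j\|^2.\tag{7.1}$$

The tolerance $\gamma$ of [1, 24] is defined by

$$\|(Q_j^a-Q_j)f\|\le\gamma\|Q_jf\|,\qquad f\in L_2.\tag{7.2}$$

**Theorem 7.1.** *Let $\gamma_2=1/\sqrt3$ and $\gamma_3=\sqrt{3/23}$.*

(a) *If (7.2) holds with $\gamma<\gamma_d$, the projections (6.2) satisfy (1.2) uniformly in $J$.*

(b) *For each $\gamma>\gamma_d$ there are operators $Q_j^a$, not necessarily sparse, on the uniformly refined Kuhn triangulation of $(0,1)^d$ that satisfy (7.2), while $\max_j\|\tilde Q_j\|_{H^1\to H^1}$ grows exponentially in $J$.*

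(c) *For $d=2$ and fixed $0<\vartheta<2$, (1.2) also holds for the single lumped mass step $Q_j^af=\vartheta\sum_i(f,\phi_i)\phi_i/(1,\phi_i)$, where $\{\phi_i\}$ is the nodal basis of $S_j$.*

The diagonally scaled mass matrix has condition number at most $d+2$ [25]. Two Chebyshev–Jacobi steps therefore give $\gamma=9/41$ for $d=2$ and $\gamma=2/7$ for $d=3$. Both values are below the threshold. A different stable basis, built from a discrete inner product, is given in [20].

**Lemma 7.2.** *For $v\in S_{j+1}$ we have $\|I_jv\|^2\le c_d\|v\|^2$, with $c_2=10$ and $c_3=24$. On the Kuhn triangulations, the best constants tend to $c_d$ as $j\to\infty$.*

The value $c_2$ corresponds to the known squared Cauchy–Schwarz constant $9/10$ for mass matrices [16].

*Proof.* Work on a parent element of volume one, with vertex values $\alpha_i$. A linear function on a simplex $\tau$ satisfies

$$\int_\tau g^2=\frac{\operatorname{vol}\tau}{(d+1)(d+2)}\Big(\sum g_i^2+\big(\sum g_i\big)^2\Big).\tag{7.3}$$

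For green refinement, this bounds $\|I_jv\|^2/\|v\|^2$ by $(d+2)2^{d-1}<c_d$.

For red refinement, minimize $\|v\|^2$ over the midpoint values. The result is a quadratic form in $\alpha$. The affine symmetries of the subdivision act transitively on the vertices, so constant and mean-zero vectors decouple in this form, as they do in $\|I_jv\|^2$. On mean-zero vectors, (7.3) bounds the ratio by $2^d<c_d$.

For $\alpha_i=1$ we have $\|I_jv\|=1$, and the minimizer is symmetric. In 2D, with midpoint value $x$,

$$\|v\|^2=(1+2x+5x^2)/8,$$

with minimum $1/10$ at $x=-1/5$. In 3D, let $y$ be the value at the ends of the interior diagonal and $x$ the value at the other midpoints. Then

$$\|v\|^2=(1+2x+y+6x^2+4y^2+6xy)/20,$$

with minimum $1/24$ at $(x,y)=(-1/6,0)$.

On Kuhn meshes these minimizers fit together, since in 3D the value $y$ is taken exactly at the midpoints of face diagonals. Imposing zero boundary values affects a region of volume $O(2^{-j})$. ∎

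*Proof of Theorem 7.1.* Suppose that $\|\pi_j\|\le\rho$ with $1\le\rho<2$, in norms uniformly equivalent to the $L_2$-norm. With $u_k=(Q_k-Q_{k-1})u$,

$$2^j\|u-\tilde Q_ju\|\lesssim\sum_{k>j}(\rho/2)^{k-j}\,2^k\|u_k\|.$$

Young's convolution inequality and (7.1) then give (1.2).

(a) Let $\beta_k$ be the norm of $I_{k-1}$ on the orthogonal complement $S_k\ominus S_{k-1}$. Since $I_{k-1}$ is the identity on $S_{k-1}$, its squared norm on $S_k$ is $1+\beta_k^2$. Thus $\beta_k^2\le c_d-1=3/\gamma_d^2$.

For $v\in S_{k-1}$ and $w\in S_k\ominus S_{k-1}$,

$$\pi_{k-1}(v+w)=v+(Q^a_{k-1}-Q_{k-1})(w-I_{k-1}w).\tag{7.4}$$

By (7.2), the norm of this is at most $\|v\|+\gamma\beta_k\|w\|$. Hence $\|\pi_{k-1}\|^2\le1+3\gamma^2/\gamma_d^2<4$.

(b) By Lemma 7.2, $\beta_k\to\sqrt3/\gamma_d$. Since $\sum_{i\ge1}4^{-i}=1/3$, we can choose $\beta<\sqrt3/\gamma_d$ and a unit vector $(g_i)_{i=1}^m$, a positive multiple of $(2^{-i})$, with $\gamma\beta\sum g_i2^{-i}>1$. Then $\gamma\beta\sum g_i\rho^{-i}=1$ for some $\rho>2$.

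Choose unit vectors $\psi_k\in S_k\ominus S_{k-1}$ attaining $\beta_k$. Fix $l>m$ such that $\beta_k\ge\beta$ for $k>l$. For such $k$ define

$$Q_{k-1}^af=Q_{k-1}f-\frac{\gamma}{\beta_k}\,(f,I_{k-1}\psi_k)\sum_{i=1}^mg_i\psi_{k-i},$$

and use exact projections on the other levels. Then (7.2) holds, and (7.4) gives $\pi_{k-1}\psi_k=\gamma\beta_k\sum g_i\psi_{k-i}$.

The numbers $b_k=(\tilde Q_l\psi_k,\psi_l)$ therefore satisfy

$$b_k=0\ \ (k<l),\qquad b_l=1,\qquad b_k=\gamma\beta_k\sum_ig_ib_{k-i}\ \ (k>l).$$

They are positive for $k\ge l$, and induction gives $b_k\ge c\rho^k$ there. Thus $\|\tilde Q_l\psi_J\|\ge c\rho^J$, whereas $\|\psi_J\|_{H^1}\lesssim2^J$.

(c) We use the lumped $L_2$-norms. The value of $\pi_jv$ at an interior node $x_i$ is the area-weighted mean, over the triangles $\tau\ni x_i$, of

$$v(x_i)+\frac{3\vartheta}{\operatorname{vol}\tau}\int_\tau(v-I_jv)\phi_i .$$

By convexity, it suffices to bound these element operators.

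On a red triangle of area one, let $\alpha_i$ be the vertex values and $m_i$ the opposite midpoint values. The squared fine norm is $\frac1{12}\sum(\alpha_i^2+3m_i^2)$. On constant and on mean-zero vectors, the element operator is respectively

$$\Big(1-\frac{3\vartheta}4\Big)\alpha+\frac{3\vartheta}4m,\qquad\Big(1-\frac{3\vartheta}{32}\Big)\alpha-\frac{3\vartheta}{16}m.$$

The squared operator norms are $4-6\vartheta+3\vartheta^2$ and $4-\frac34\vartheta+\frac{21}{256}\vartheta^2$. Both are below $4$.

On a bisected triangle, the midpoint surplus is added with weight $3\vartheta/8$ at the ends of the bisected edge and with weight $\vartheta/4$ at the third vertex. The squared operator norm is $2$ on the antisymmetric part. On the symmetric part, the Frobenius norm bounds it by $3+\vartheta^2/8<4$. On unrefined triangles the operator is the identity. Hence $\|\pi_j\|\le\rho<2$ for a fixed $\rho$. ∎

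## 8. Conclusion

For hierarchies of bounded local dimension, locally stable projections and two-level splittings suffice for uniform V-cycle convergence with patch smoothing, whatever the local energy. Nested projections then also give optimal additive and multiplicative hierarchical methods. In the setting of [1], $H^1$-stability is exactly the condition that a local stabilization must meet, and the critical WHB tolerance is explicit.

The constants in the main theorems depend on the local dimension, so we claim no uniformity in the polynomial degree. We have not decided whether global two-level bounds can replace the local ones for an arbitrary energy, nor what happens at the endpoint $\gamma=\gamma_d$.
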